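# KL-Soft Robust MDPs and Markov Risk Measures: Natural Policy Gradient, Exact Exponents, and Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Hu and Li (2024) introduced a risk-sensitive Markov decision process (MDP) that is equivalent to a soft robust MDP (RMDP), and argued that it suits policy gradient better than the Markov risk measure does. For the entropy risk measure, the two objectives agree on deterministic policies and have the same optimal value. We ask how much easier the new objective is to optimize, and answer this for exact natural policy gradient with a constant step size. Let $H=1/(1-\gamma)$ and let $\beta$ be the risk parameter. Up to factors polynomial in $H$, the worst-case number of iterations needed for error $\epsilon H$ is $\epsilon^{-1}e^{H\beta(1-\epsilon)}$ for the Markov risk measure and $\epsilon^{-1}e^{H(\Lambda(\beta)-\Lambda(\beta\epsilon))}$ for the KL-soft RMDP. Here $\Lambda(b)=\log v+1/v-1$, where $v\ge1$ solves $v-1-\log v=b$. The upper bounds do not depend on the number of states, and the lower bounds use two actions and polynomially many states. For $\beta\le1$ and fixed $\epsilon$, both complexities are polynomial exactly when $\beta=O(\log H/H)$, and their ratio is polynomial exactly when $\beta=O((\log H/H)^{2/3})$.

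## 1 Introduction

A policy that performs well on average may fail when the model is wrong or the trajectory is unlucky. Robust and risk-sensitive objectives guard against these failures. Since they are usually optimized with algorithms designed for expected return, it matters which guarantees survive the change of objective.

Robust MDPs evaluate a policy under the worst transition model in an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). Soft RMDPs allow every model but charge the adversary for leaving the nominal one. For standard MDPs, natural policy gradient (NPG) with any constant step size converges at a rate $O(1/k)$ that is polynomial in the horizon and free of the state space (Kakade, 2001; Agarwal et al., 2021). The robust analyses of Li et al. (2022) and Zhou et al. (2023) use increasing step sizes, Euclidean geometry, or further conditions on the uncertainty set.

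On the risk-sensitive side, the classical objective is the Markov risk measure (Ruszczyński, 2010), which can fail to be gradient dominant (Huang et al., 2021). Zhang et al. (2024) proposed to apply the risk measure only to the transition and to average over the agent's own randomization. They proved that this objective is a soft RMDP and is gradient dominant.

That comparison sets a guarantee for one objective against a counterexample for the other. The counterexample concerns coherent risk, so it does not cover the entropy risk measure, the main example of Zhang et al. We therefore ask: *with the same risk measure and the same method, how much easier is their objective to optimize than the Markov risk measure?*

**Our Contributions:** We answer this for the entropy risk measure and constant-step NPG. We first show that NPG converges at a dimension-free rate $O(1/k)$ for both objectives (Theorem 1). We then determine both worst-case iteration complexities, for every accuracy, up to polynomial factors (Theorems 2 and 3). For each fixed $\beta>0$ both are exponential in the horizon, and the soft RMDP has the strictly smaller exponent. At high accuracy its exponent grows like $\log\beta$, against $\beta$ for the Markov risk measure.

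The main work is Theorem 2. A single explicit curve supplies both the Lyapunov function for its upper bound and the transition probabilities for its lower bound. To our knowledge, neither exponent was previously known. Further related work and all proofs are in the appendix.

## 2 Problem Settings and Preliminaries

**Markov Decision Processes.** We consider finite MDPs $(\mathcal S,\mathcal A,P,r,\gamma)$ with $r(s,a)\in[0,1]$, $\gamma\in[1/2,1)$ and $|\mathcal A|\le A$, where $A\ge2$. Put $H=1/(1-\gamma)$. For $\beta>0$ and $V\in\mathbb R^{\mathcal S}$, let
$$Q_V(s,a)=r(s,a)-\gamma\beta^{-1}\log\mathbb E_{s'\sim P_{s,a}}e^{-\beta V(s')}.$$

**The Two Objectives.** The value $V^\pi$ of a stationary policy is the fixed point of one of the operators
$$[\mathcal T^\pi V](s)=\sum_a\pi(a|s)Q_V(s,a),\tag{RS}$$
$$[\mathcal T^\pi V](s)=-\frac\gamma\beta\log\sum_a\pi(a|s)e^{-\beta Q_V(s,a)/\gamma}.\tag{MRM}$$
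Model (RS) is the risk-sensitive MDP of Zhang et al. (2024). By their Theorem 2, its value is the KL-soft robust value
$$\inf_{\{\widehat P_t\}}\ \mathbb E_{\pi,\widehat P}\sum_{t\ge0}\gamma^t\Big(r(s_t,a_t)+\gamma\beta^{-1}\mathrm{KL}(\widehat P_{t;s_t,a_t}\|P_{s_t,a_t})\Big).$$
Model (MRM) is the entropic Markov risk measure. When rewards depend only on the state, as in all our hard instances, it reads $r(s)-\gamma\beta^{-1}\log\mathbb E_{a\sim\pi,\,s'\sim P_{s,a}}e^{-\beta V(s')}$. This is the definition in their Appendix C.

Both operators are monotone $\gamma$-contractions that preserve $[0,H]^{\mathcal S}$. Both are at most $\max_aQ_V(s,a)$, with equality for a greedy policy. Hence the models share the optimal value $V^\star=\max_aQ_{V^\star}(\cdot,a)$.

**Natural Policy Gradient.** Write $Q^\pi=Q_{V^\pi}$ and define
$$\mathrm{Adv}^\pi=Q^\pi-V^\pi\ \text{ in (RS)},\qquad \mathrm{Adv}^\pi=\frac\gamma\beta\Big(1-e^{-\beta(Q^\pi-V^\pi)/\gamma}\Big)\ \text{ in (MRM)}.$$
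In each model the Jacobian of $\mathcal T^\pi$ at $V^\pi$ is $\gamma$ times a stochastic matrix. Let $d^\pi$ be the discounted visitation distribution of this matrix, started from a distribution $\rho$ of full support. For softmax logits $\theta$, differentiating the fixed point equation gives
$$\partial\,\mathbb E_\rho V^\pi/\partial\theta_{s,a}=H\,d^\pi(s)\,\pi(a|s)\,\mathrm{Adv}^\pi(s,a).$$
With the Fisher matrix of $\pi$ under $d^\pi$, the natural gradient is thus $H\,\mathrm{Adv}^\pi$, up to a constant at each state. Absorbing $H$ into the step size $\eta>0$, NPG is
$$\pi_0(\cdot|s)\text{ uniform},\qquad\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\eta\,\mathrm{Adv}^{\pi_k}(s,a)\big).\tag{1}$$
Both versions become standard NPG as $\beta\to0$. We abbreviate $V_k=V^{\pi_k}$ and $Q_k=Q^{\pi_k}$.

**Definition 1 (Iteration complexity).** For $\epsilon\in(0,1)$, let $N_{\rm RS}$ be the least $k\ge1$ such that $\|V^\star-V_k\|_\infty\le\epsilon H$ in model (RS) for every MDP with the given $\gamma$ and $A$. Define $N_{\rm MRM}$ likewise.

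**Other notations:** Put $L=(1+\beta)(H+\eta^{-1}\log A)\ge2$. We write $X\lesssim X'$ if $X\le L^{C(1+\beta)}X'$ for an absolute constant $C$, and $X\asymp X'$ if this holds in both directions. The hidden factor does not depend on $\epsilon$, and is polynomial in $H$ for bounded $\beta$ and fixed $\eta,A$. For $b\ge0$, define $v(b)\ge1$ and $\Lambda(b)$ by
$$v(b)-1-\log v(b)=b,\qquad\Lambda(b)=\log v(b)+\frac1{v(b)}-1.$$

## 3 Global Convergence of Natural Policy Gradient

We measure errors on the scale of the risk parameter:
$$f_k(s)=\beta\big(V^\star(s)-V_k(s)\big)\in[0,\beta H],\qquad h_k(s,a)=\frac\beta\gamma\big(V^\star(s)-Q_k(s,a)\big).$$
Fix an optimal action $a^\star$ at each state and put $h_k^\star(s)=h_k(s,a^\star)$. The definition of $Q_V$ gives
$$e^{h_k^\star(s)}=\sum_{s'}P^\star(s'|s)e^{f_k(s')},\qquad P^\star(s'|s)\propto P(s'|s,a^\star)e^{-\beta V^\star(s')}.\tag{2}$$
The adversary changes with $k$, but the kernel $P^\star$ does not. This linearity is also the basis of the Z-functions of Zhang et al. (2024).

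**Lemma 1 (Improvement and regret).** *Let $R=\beta(H+\eta^{-1}\log A)$. In both models $f_{k+1}\le f_k$, and at every state and for every $n\ge1$,*
$$\gamma\sum_{k<n}\big(1-e^{h_k^\star-f_k/\gamma}\big)\le R.\tag{3}$$
*Model (RS) satisfies the stronger inequality*
$$\sum_{k<n}(f_k-\gamma h_k^\star)\le R.\tag{4}$$

**Theorem 1 (Dimension-free convergence).** *In both models, for every MDP and every $k\ge0$,*
$$\|V^\star-V_k\|_\infty\le\frac1\beta\log\Big(1+\frac{HR\,e^{\beta H/\gamma}}{k+1}\Big)\le e^{\beta H/\gamma}\,\frac{H^2+H\eta^{-1}\log A}{k+1}.$$
*Consequently $N_{\rm RS},N_{\rm MRM}\lesssim\epsilon^{-1}e^{H\beta(1-\epsilon)}$.*

Letting $\beta\to0$ recovers the risk-neutral rate of Agarwal et al. (2021). The proof needs (3) but not (4). The next section shows exactly how much (4) adds.

## 4 Iteration Complexity of the KL-soft RMDP

**Theorem 2 (Exact exponent for the KL-soft RMDP).** *For all $\beta,\eta>0$, $\gamma\in[1/2,1)$, $A\ge2$ and $\epsilon\in(0,1)$,*
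$$N_{\rm RS}\asymp\frac1\epsilon\exp\Big(H\big(\Lambda(\beta)-\Lambda(\beta\epsilon)\big)\Big).$$
*The lower bound is attained with two actions and $O(L^2)$ states.*

The slowdown arises as follows. If the optimal action at a state leads to states whose policies are still poor, NPG accumulates a logit against that action. When those states improve, the adversary shifts its weight to states that have not, including the state itself. The logit is therefore repaid slowly, and the delay compounds along a chain of states.

Our proof shows that the worst-case error, viewed as a function of rescaled iteration count $t$, follows the curve
$$t=u^{-H}e^{-\gamma H/u},\qquad Y=H(u-\gamma-\gamma\log u),\qquad u\ge1+H^{-1/2},\tag{5}$$
with $Y$ on the scale of $f_k$. Where the curve ends, the $1/k$ rate takes over.

**Remark 1 (The cost belongs to the method).** Theorem 4 of Zhang et al. (2024) shows that projected policy gradient finds a policy with $\mathbb E_\rho(V^\star-V^\pi)\le\epsilon'$ within $16|\mathcal A|M^4H^4/\epsilon'^2$ iterations, where $M\le H/\min_s\rho(s)$. Take $\rho$ uniform and $\epsilon'=\epsilon H/|\mathcal S|$. Their method then solves our hard instances in $\mathrm{poly}(L,1/\epsilon)$ iterations, exponentially fewer than constant-step NPG.

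## 5 Iteration Complexity of the Markov Risk Measure

**Theorem 3 (Exact exponent for the Markov risk measure).** *For the same range of parameters,*
$$N_{\rm MRM}\asymp\frac1\epsilon\exp\big(H\beta(1-\epsilon)\big).$$
*The lower bound is attained with two actions and $O(\log L)$ states.*

Here a few states suffice, because one update can lower the logit of an unlikely action by an exponentially large amount.

**Corollary 1 (Separation).** *We have*
$$\frac{N_{\rm MRM}}{N_{\rm RS}}\asymp\exp\Big(H\int_{\beta\epsilon}^\beta\Big(1-\frac1{v(b)}\Big)db\Big),$$
*which is exponential in $H$ when the other parameters are fixed. Now fix $A,\eta,\epsilon$, and let $H\to\infty$ with $\beta=\beta(H)\le1$.*

1. *Each of $N_{\rm RS}$ and $N_{\rm MRM}$ is polynomially bounded if and only if $\beta=O(\log H/H)$.*
2. *Their ratio is polynomially bounded if and only if $\beta=O((\log H/H)^{2/3})$.*

**Remark 2 (Comparison and Discussions).** As $\epsilon\to0$, the exponents per unit of horizon are $\Lambda(\beta)$ and $\beta$. We have $\Lambda(\beta)=\beta-\frac{2\sqrt2}3\beta^{3/2}+O(\beta^2)$ for small $\beta$, and $\Lambda(\beta)=\log\beta-1+o(1)$ for large $\beta$. For example, $\Lambda(1)\approx0.464$ and $\Lambda(3)\approx0.923$.

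Zhang et al. (2024) recommend $\beta$ of order $1-\gamma$ because their statistical bound contains $e^{\beta H}$. Corollary 1 shows that NPG needs the same scale, up to a logarithm, even with exact gradients and a known model.

## 6 Conclusions and Discussions

We determined the worst-case iteration complexity of constant-step NPG for the KL-soft RMDP and for the entropic Markov risk measure. Treating the agent's randomization as risk neutral saves an exponential factor, but leaves an exponential dependence on the horizon.

The comparison is between worst cases, and does not say that one objective is faster on every MDP. We have not optimized the polynomial factors. Increasing step sizes and policy regularization are outside the lower bounds. The exact exponents rely on identity (2), so other penalty functions will need a different argument.

## A More Related Works

**Natural policy gradient:** Lemma 1 adapts the regret argument of Even-Dar et al. (2009) and Agarwal et al. (2021). Barua and Khodadadian (2026) give a matching iteration lower bound for risk-neutral NPG. The closest robust work is Li et al. (2022), who prove linear convergence of policy mirror descent with increasing step sizes. Their constant-step results cover the Euclidean divergence and relatively strongly convex uncertainty sets. Zhou et al. (2023) treat function approximation for two special uncertainty sets. Yu and Ying (2023) study entropy-regularized NPG for expected conditional risk measures.

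**Exponential lower bounds:** Li et al. (2023) show that softmax policy gradient without the Fisher preconditioner can be exponentially slow in standard MDPs. The idea that accumulated history slows an algorithm appears in Even-Dar and Mansour (2003) for Q-learning and in Cai et al. (2024) for matrix games. For recursive entropic risk, Mortensen and Talebi (2025) and Bahrami et al. (2026) study the exponential dependence on $\beta H$ of sample complexity. Our bounds involve no sampling.

**Level functions:** The proof of Lemma 6 uses the level function of Halperin (1953). Barza et al. (2009) used this device to obtain sharp constants in Lorentz spaces, and our lemma is an exponential, discounted relative of their inequalities. The ratio of arithmetic to geometric means in it is the $A_\infty$ quantity of Hruščev (1984).

## B Proof of Lemma 1 and Theorem 1

Throughout the proofs,
$$\alpha=\eta\gamma/\beta,\qquad c=1+\beta,\qquad z=\beta H\epsilon,\qquad\Gamma=e^{H(\Lambda(\beta)-\Lambda(\beta\epsilon))}.$$
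The target accuracy is $\|f_k\|_\infty\le z$. We use $1/H\le1/\gamma-1\le2/H$ freely. The fixed point equations read
$$f_k=\gamma\langle\pi_k,h_k\rangle\ \text{ in (RS)},\qquad f_k=\gamma\log\langle\pi_k,e^{h_k}\rangle\ \text{ in (MRM)}.\tag{6}$$
Update (1) is $\pi_{k+1}\propto\pi_ke^{-\alpha\ell_k}$, with $\ell_k=h_k$ in (RS) and $\ell_k=e^{h_k-f_k/\gamma}$ in (MRM).

*Proof of Lemma 1.* Fix a state and let $C_k=\langle\pi_k,e^{-\alpha\ell_k}\rangle$. Nonnegativity of $\mathrm{KL}(\pi_{k+1}\|\pi_k)$ and Jensen's inequality give
$$\alpha\langle\pi_{k+1},\ell_k\rangle\le-\log C_k\le\alpha\langle\pi_k,\ell_k\rangle.\tag{7}$$
Hence $\mathcal T^{\pi_{k+1}}V_k\ge V_k$. Iterating this monotone contraction gives $V_{k+1}\ge\mathcal T^{\pi_{k+1}}V_k\ge V_k$. The second inequality is $f_{k+1}\le f_k$. The first yields
$$f_{k+1}\le\gamma\langle\pi_{k+1},\ell_k\rangle\ \text{ in (RS)},\qquad f_{k+1}-f_k\le\gamma\log\langle\pi_{k+1},\ell_k\rangle\le\gamma\big(\langle\pi_{k+1},\ell_k\rangle-1\big)\ \text{ in (MRM)}.$$
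Also $\log\frac{\pi_{k+1}(a^\star)}{\pi_k(a^\star)}=-\alpha\ell_k(a^\star)-\log C_k$. Summing and using (7),
$$\sum_{k<n}\big(\langle\pi_{k+1},\ell_k\rangle-\ell_k(a^\star)\big)\le\alpha^{-1}\log A.$$
Since $f_0-f_n\le\beta H$, the last two displays give (4) in (RS) and (3) in (MRM). Finally, (4) implies (3) because $1-e^x\le-x$. ∎

The next lemma allows the analysis to start at any iteration.

**Lemma 2.** *Suppose that $\gamma\sum_{k=m}^{n-1}(1-e^{h_k^\star-f_k/\gamma})\le R'$ at every state for all $n>m$, where $R'\ge0$. Then for all $j\ge0$,*
$$e^{\|f_{m+j}\|_\infty}-1\le\frac{HR'\,e^{\|f_m\|_\infty/\gamma}}{j+1}.$$

*Proof.* Apply summation by parts (Lemma 8) with the nonincreasing weights $e^{f_k/\gamma}$:
$$\gamma\sum_{k=m}^{m+j}\big(e^{f_k/\gamma}-e^{h_k^\star}\big)\le R'e^{\|f_m\|_\infty/\gamma}.$$
Let $U=\sum_{k=m}^{m+j}(e^{f_k}-1)$. Convexity gives $e^f-1\le\gamma(e^{f/\gamma}-1)$. With (2), we obtain $U\le R'e^{\|f_m\|_\infty/\gamma}+\gamma P^\star U$, so $\|U\|_\infty\le HR'e^{\|f_m\|_\infty/\gamma}$. Monotonicity gives $U\ge(j+1)(e^{f_{m+j}}-1)$. ∎

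*Proof of Theorem 1.* Take $m=0$ and $R'=R$ in Lemma 2. This gives the rate, and shows that $\lceil HRe^{\beta H/\gamma}/(e^z-1)\rceil$ iterations suffice. The last claim follows from $\beta H/\gamma\le\beta H+2\beta$, $HR/z\le L/\epsilon$, and
$$(e^z-1)^{-1}\le e^{-z}(1+1/z).\tag{8}$$
∎

## C Building Blocks for the Lower Bounds

Our instances consist of *decision states* and absorbing states. A decision state has reward $1$ and two actions.

- **Go** moves to a random decision state, either the state itself or one constructed earlier.
- **Quit** moves to an absorbing state with reward $1-x/(\beta H)$. We call $x\in[0,\beta H]$ the *quit loss*.

Always choosing Go is optimal, so $V^\star=H$ at decision states. Adding a decision state does not change the iterates at earlier ones.

Fix a decision state. Then $h_k(\text{Quit})=x$, and
$$g_k:=h_k(\text{Go})=\log\mathbb E\,e^{f_k(s')}\in[0,\beta H],$$
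where $s'$ is the successor under Go. Let $q_k$ be the probability of Quit and $\vartheta_k=\log\frac{q_k}{1-q_k}$, so that $\vartheta_0=0$. By (6) and Jensen's inequality, both models satisfy
$$f_k\ge\gamma\big(q_kx+(1-q_k)g_k\big).\tag{9}$$
With $\delta_k=g_k-x$, the update is
$$\vartheta_{k+1}-\vartheta_k=\alpha\delta_k\ \text{ in (RS)},\qquad\vartheta_{k+1}-\vartheta_k=\alpha\,\frac{e^{\delta_k}-1}{q_k+(1-q_k)e^{\delta_k}}\ \text{ in (MRM)}.\tag{10}$$
Both expressions increase with $\delta_k$. Let $\varphi(\delta)=\delta$ in (RS) and $\varphi(\delta)=2\tanh(\delta/2)$ in (MRM). This function is odd and increasing. Comparing the denominator in (10) with $(1+e^{\delta_k})/2$, separately for each sign of $\delta_k$, gives
$$\vartheta_k\ge0\quad\Longrightarrow\quad\vartheta_{k+1}-\vartheta_k\ge\alpha\varphi(\delta_k)\ge-\alpha x.\tag{11}$$

A state $s$ *holds level $y$ for $T$ iterations* if $f_k(s)\ge y$ for all integers $0\le k<T$.

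**Lemma 3 (Seed state).** *For each integer $T\ge1$, there is an instance with $O(1+\log T)$ states in which, in both models, some decision state holds level $\beta H-B(T)$ for $T$ iterations. Here $B(T)=5c(2+\log_2T)$.*

*Proof.* Assume $\beta H>B(T)$, since otherwise the claim is trivial. Start with a state $s_0$ whose Go action is a self-loop and whose quit loss is $\beta H$. By (9),
$$f_0(s_0)\ge\frac{\gamma\beta H}{2-\gamma}\ge\max\{\beta H-2\beta,\ \beta H/3\}.\tag{12}$$

Suppose that $s$ holds level $y\in[5c,\beta H]$ for $n$ iterations. Add a state with quit loss $x=y-3c$, whose Go action moves to $s$ or to itself with probability $1/2$ each. At the new state $g_k\ge f_k-1$, so (9) gives
$$f_k\ge q_kx+(1-q_k)(f_k-1)-\beta.$$
Whenever $\vartheta_k\ge0$, this implies $f_k\ge x-1-2\beta$ and $\delta_k\ge-2c$. For $k<n$ we also have $g_k\ge y-1$, so $\delta_k\ge2c$. Induction with (11) yields
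$$\vartheta_k\ge\alpha\varphi(2c)\min\{k,2n-k\}\qquad(0\le k\le2n).$$
Thus the new state holds level $y-5c$ for $2n$ iterations. Apply this step $\lceil\log_2T\rceil$ times. ∎

**Lemma 4.** *Both $N_{\rm RS}$ and $N_{\rm MRM}$ are at least $\dfrac2{5(12+\beta H)\epsilon}$.*

*Proof.* For $\epsilon>1/30$ the bound is below $1$. Otherwise, take the state $s_0$ of (12), and add a state whose Go action moves to $s_0$ and whose quit loss is $x=5z\le\beta H/6$. Then $\delta_0\ge\beta H/6$, so
$$\vartheta_1\ge2\alpha\tanh(\beta H/12)\ge2\alpha\beta H/(12+\beta H).$$
By (11), $\vartheta_k\ge0$ for all $k\le\vartheta_1/(\alpha x)$. For these $k$, (9) gives $f_k\ge\gamma x/2>z$. ∎

## D Proof of Theorem 2

### D.1 Proof Sketches

**Step 1: The extremal curve.** In (5), $t$ decreases from some $\bar t$ to $0$ as $u$ increases. Regard $u$ and $Y$ as functions of $t\in(0,\bar t]$. Set $\Omega=e^{-Y}$, $\Omega(0)=0$ and $\omega=\Omega'$. For $0\le t<t'\le\bar t$, let
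$$D(t,t')=\log\Big(\frac1{t'-t}\int_t^{t'}\omega\Big)-\frac1{t'-t}\int_t^{t'}\log\omega.$$

**Lemma 5.** *The curve has the following properties.*

1. *$Y\ge0$, $dY/d\log t=-u$ and $\omega=u\Omega/t$. Moreover, $\log\omega$ is nondecreasing and concave.*
2. *$\displaystyle\frac1\tau\int_0^\tau\log\frac1{\tau\omega(t)}\,dt=\frac{Y(\tau)}\gamma$ for all $\tau\in(0,\bar t]$.*
3. *$\gamma H\,D(t,t')\le Y(t')$.*
4. *For $1/H\le b\le\beta$ there is a point $t_b$ with $u(t_b)=v(b)$, and*
$$Hb+1\le Y(t_b)\le Hb+2c,\qquad0\le\log(t_b/t_\beta)-H\big(\Lambda(\beta)-\Lambda(b)\big)\le1.$$
*Also $u\le2c$ on $[t_\beta,\bar t]$.*

**Step 2: From partial sums to exponential sums.** Identity (2) is linear in $e^{f_k}$, whereas (4) is linear in $f_k$. The next inequality connects them. Given positive weights $\lambda_0,\dots,\lambda_{n-1}$ and an interval $I$ of indices, put
$$\Phi(f)=\sum_k\lambda_ke^{f_k},\qquad\lambda(I)=\sum_{k\in I}\lambda_k,\qquad D_I=\log\frac{\lambda(I)}{|I|}-\frac1{|I|}\sum_{k\in I}\log\lambda_k.$$

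**Lemma 6.** *Suppose that $\sum_I\lambda(I)e^{\gamma HD_I}\le K$ for every partition of $\{0,\dots,n-1\}$ into intervals. Let $f,h\in\mathbb R^n$, with $f$ nonincreasing and $\sum_{k<j}(f_k-\gamma h_k)\le R$ for $1\le j\le n$. Then*
$$\log\Phi(f)\le\gamma\log\Phi(h)+(1-\gamma)\log K+R\max_{1\le j\le n}\frac{\sum_{k<j}\lambda_ke^{f_k}}{j\,\Phi(f)}.$$

For the upper bound, we take the increments of $\Omega$ as weights.

**Step 3: An MDP that follows the curve.** Part 2 of Lemma 5 says that the logit accumulated against Go can be made to return to zero exactly when the curve prescribes. This leads to the matching instance.

**Lemma 7.** *There is $B=O(c\log L)$ with the following property. If $\beta H-z>B$, then in model (RS) some instance with $O(L^2)$ states has a decision state that holds level $z+1$ for $T$ iterations, for an integer $T\ge\Gamma e^{-B-1}$.*

### D.2 Proof of Lemmas in Proof Sketches

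*Proof of Lemma 5.* **Part 1.** Rewrite (5) as
$$Y=H(u-1-\log u)+1+\log u,\qquad\log t=-H(\log u+1/u)+1/u.\tag{13}$$
Thus $Y\ge0$. From $dY/du=H(u-\gamma)/u$ and $d\log t/du=-H(u-\gamma)/u^2$ we get $dY/d\log t=-u$, and hence $\omega=u\Omega/t$. Therefore
$$t\,(\log\omega)'=u-1-\frac u{H(u-\gamma)}.$$
The right side increases with $u$ and vanishes at $u=1+H^{-1/2}$. So $(\log\omega)'$ is nonnegative and nonincreasing in $t$.

**Part 2.** We have $u\le t^{-1/H}$, $Y\le Hu$ and $H\ge2$. Hence $\log\omega$ is integrable at $0$, and
$$\tau Y(\tau)+\gamma\tau\log\tau+\gamma\int_0^\tau\log\omega$$
tends to $0$ with $\tau$. Its derivative is $(1-\gamma)Y-u+\gamma+\gamma\log u=0$, so it vanishes identically.

**Part 3.** Let $\xi$ be uniform on $(0,1)$, and set
$$X=\log\omega\big(t+(t'-t)\xi\big),\qquad X'=\log\omega(t'\xi)-X.$$
Both are nondecreasing in $\xi$. For $X'$, this follows from Part 1 and $t'\xi\le t+(t'-t)\xi$. Chebyshev's association inequality and Jensen's inequality give $\mathbb Ee^{X+X'}\ge\mathbb Ee^X\,e^{\mathbb EX'}$, which says that $D(t,t')\le D(0,t')$. By Part 2,
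$$D(0,t')=-Y(t')+Y(t')/\gamma=Y(t')/(\gamma H).$$

**Part 4.** Lemma 9 gives $1+H^{-1/2}\le v(b)\le v(\beta)\le2c$. By (13), $Y(t_b)=Hb+1+\log v(b)$ and $\log t_b=-H\Lambda(b)-H+1/v(b)$. The claims follow. ∎

*Proof of Lemma 6.* Let $w_k=\lambda_ke^{f_k}/\Phi(f)$. Let $\bar w$ be the increments of the least concave majorant of $j\mapsto\sum_{k<j}w_k$ on $\{0,\dots,n\}$. Then $\bar w$ is a nonincreasing probability vector whose partial sums dominate those of $w$, and $\bar w_0$ is the maximum in the statement. The contact points partition the indices into intervals $I$ on which $\bar w_k=w(I)/|I|$.

Apply Lemma 8 twice, first with weights $f_k-f_{n-1}$ and then with weights $\bar w_k$:
$$\langle w,f\rangle\le\langle\bar w,f\rangle\le R\bar w_0+\gamma\langle\bar w,h\rangle.$$
The log-sum inequality on each interval gives
$$\log\Phi(f)=\langle w,f\rangle-\sum_kw_k\log\frac{w_k}{\lambda_k}\le\langle w,f\rangle-\sum_Iw(I)\log\frac{w(I)}{\lambda(I)}.$$
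The Gibbs variational inequality gives
$$\langle\bar w,h\rangle\le\log\Phi(h)+\sum_k\bar w_k\log\frac{\bar w_k}{\lambda_k}=\log\Phi(h)+\sum_Iw(I)\Big(\log\frac{w(I)}{\lambda(I)}+D_I\Big).$$
Combining the three displays,
$$\log\Phi(f)\le R\bar w_0+\gamma\log\Phi(h)+(1-\gamma)\sum_Iw(I)\log\frac{\lambda(I)e^{\gamma HD_I}}{w(I)}.$$
By Jensen's inequality, the last sum is at most $\log K$. ∎

*Proof of Lemma 7.* **Parameters.** Set
$$k_1=\lceil\beta H^3/\alpha\rceil,\qquad T_0=\lfloor Hk_1\rfloor+1,\qquad B=B(T_0)+2c.$$
Then $12c\le B=O(c\log L)$. Assume $\beta H-z>B$, so that $b=(z+B)/H$ lies in $[1/H,\beta]$.

Let $\Delta=t_\beta/k_1$ and $\tau_j=t_\beta e^{j/H}$, and let $J$ be the last index with $\tau_J\le t_b$. For $0\le j\le J$ put $y_j=Y(\tau_j)-B$. Lemmas 5 and 9 give $J\le H(\beta H+1)$ and
$$z+1\le y_j\le\beta H-B(T_0).$$
We construct decision states $0,\dots,J$ such that
$$f_k(j)\ge y_j\qquad\text{whenever }k\Delta\le\tau_j.\tag{14}$$

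**Construction.** Identify all indices $j$ with $\tau_j<H\tau_0$ with the seed state of Lemma 3 for $T_0$. They satisfy (14).

Each remaining index $j$ is a new state with quit loss $x_j=y_j/\gamma+1/H$. This is admissible because $0\le x_j\le y_j+2\beta+1\le\beta H$. Write $\tau=\tau_j$. Let $\mu$ be the measure with an atom of mass $\Omega(\tau)/(\tau\omega(\tau))$ at $\tau$ and density $-\Omega\cdot(1/\omega)'/\tau\ge0$ on $(0,\tau)$. Integration gives
$$\mu([t,\tau])=\frac{\tau-t+t/u(t)}\tau,\qquad\int_{[t,\tau]}e^Y\,d\mu=\frac1{\tau\omega(t)}.\tag{15}$$
Letting $t\to0$ shows that $\mu$ is a probability measure. The Go action at $j$ draws $\xi\sim\mu$ and moves to the least index $i\ge0$ with $\tau_i\ge\xi$.

**The loss of Go.** Assume (14) for all smaller indices, and let $k\Delta\le\tau$. On the event $\xi\ge\max\{k\Delta,\tau_0\}$, the successor $i$ satisfies $k\Delta\le\tau_i\le\xi e^{1/H}$. In particular $y_i\ge Y(\xi)-B-2c/H$. Restricting the expectation that defines $g_k$ to this event and using (15),
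$$g_k\ge G(k\Delta)-\big(y_j-f_k(j)\big)_+,\qquad G(t):=\log\frac1{\tau\,\omega(\max\{t,\tau_0\})}-B-\frac{2c}H.\tag{16}$$
The function $G$ is nonincreasing. Parts 1 and 2 of Lemma 5 give
$$\frac1{\tau_0}\int_0^{\tau_0}\log\frac{\omega(\tau_0)}{\omega(t)}\,dt=\log u(\tau_0)+\Big(\frac1\gamma-1\Big)Y(\tau_0)=\frac{u(\tau_0)}\gamma-1\le4c.$$
Since $\tau\ge H\tau_0$, Part 2 shows that the mean $\bar G$ of $G$ on $[0,\tau]$ satisfies
$$\bar G\ge\frac{Y(\tau)}\gamma-B-\frac{6c}H\ge\frac{y_j}\gamma+\frac{B-6c}H\ge x_j+\frac1H.\tag{17}$$

**Verification of (14).** We use induction on $k$. First let $k<k_1$. Then $G(k\Delta)=G(0)\ge\bar G\ge x_j$. If $\zeta=y_j-f_k(j)$ were positive, (9) and (16) would give
$$f_k(j)\ge\gamma(x_j-\zeta)\ge y_j-\gamma\zeta>y_j-\zeta,$$
a contradiction.

Now let $k\ge k_1$. By the induction hypothesis and (16), $g_l\ge G(l\Delta)$ for $l<k$. Since $G$ is nonincreasing and $k\Delta\le\tau$, we have $\sum_{l<k}G(l\Delta)\ge k\bar G$. So (10) and (17) give $\vartheta_k\ge\alpha k/H\ge\beta H^2$. Hence $1-q_k\le e^{-\vartheta_k}\le1/(\beta H^2)$, and
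$$f_k(j)\ge\gamma q_kx_j\ge\gamma(x_j-1/H)=y_j.$$
This proves (14).

State $J$ therefore holds level $z+1$ for $T=\lfloor\tau_J/\Delta\rfloor+1\ge t_b/(e\,t_\beta)$ iterations. Since $\Lambda$ is 1-Lipschitz, Part 4 of Lemma 5 gives $t_b/t_\beta\ge\Gamma e^{-B}$. ∎

### D.3 Proof of Theorem 2

*Upper bound.* If $\beta H<1$, Theorem 1 suffices because $\Gamma\ge1$. Assume $\beta H\ge1$, and set
$$b=\max\{\beta\epsilon,1/H\},\qquad k_0=\lceil HR\rceil,\qquad\Delta=t_\beta/k_0,\qquad n=\lfloor t_b/\Delta\rfloor.$$
By Lemma 5, $k_0\le n\le ek_0\Gamma$. Use the weights $\lambda_k=\Omega((k+1)\Delta)-\Omega(k\Delta)$ for $0\le k<n$.

We first bound $K$ in Lemma 6. An interval $I=\{i,\dots,j-1\}$ corresponds to $[t,t']=[i\Delta,j\Delta]$. Jensen's inequality on each cell gives $D_I\le D(t,t')$. By Part 3 of Lemma 5,
$$\lambda(I)e^{\gamma HD_I}\le1-\Omega(t)/\Omega(t').$$
At most $k_0$ intervals of a partition have $t<t_\beta$, and each contributes at most $1$. Every other interval contributes at most $Y(t)-Y(t')$, and these terms sum to at most $Y(t_\beta)$. So we may take $K=k_0+\beta H+2c$.

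Let $s$ maximize $\Phi\big((f_k(s))_{k<n}\big)$, and call the maximum $\Phi^\star$. By (2), $\Phi\big((h_k^\star(s))_{k<n}\big)\le\Phi^\star$. We claim that $\Phi^\star\le eK$, and may assume $\Phi^\star\ge1$.

Consider the ratios in the last term of Lemma 6. For $j\ge k_0$ the ratio is at most $1/k_0$. For $j<k_0$, convexity of $\Omega$ and $Y(t_\beta)\ge\beta H$ bound it by
$$\frac{e^{\beta H}\Omega(j\Delta)}j\le\frac{e^{\beta H}\Omega(t_\beta)}{k_0}\le\frac1{k_0}.$$
Lemmas 1 and 6 now give $\log\Phi^\star\le\log K+HR/k_0\le\log K+1$, as claimed.

By monotonicity, $\Omega(n\Delta)e^{\|f_{n-1}\|_\infty}\le\Phi^\star$. Since $n\Delta\ge\max\{t_\beta,t_b/2\}$, Lemma 5 gives $Y(n\Delta)\le Y(t_b)+2c\le z+5c$. Thus, for $m=n-1$,
$$\|f_m\|_\infty\le z+B',\qquad B'=5c+1+\log K,\qquad e^{B'}\lesssim1.$$

It remains to remove $B'$. By (4), for all $n'>m$,
$$\sum_{k=m}^{n'-1}(f_k-\gamma h_k^\star)\le R+m\beta H=:R'.$$
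So Lemma 2 applies with this $R'$. Using (8) and $z/\gamma\le z+2\beta$,
$$N_{\rm RS}\le m+\big\lceil HR'e^{2\beta+2B'}(1+1/z)\big\rceil\lesssim\Gamma/\epsilon,$$
where the last step uses $m\le ek_0\Gamma$ and $z\ge\epsilon$.

*Lower bound.* Take $B$ from Lemma 7. If $\beta H-z\le B$, then $\Gamma\le e^B\lesssim1$ and Lemma 4 suffices. Otherwise, let $s$ and $T$ be given by Lemma 7. We show that $N_{\rm RS}\ge T/(5z)$.

If $5z\ge1$, this follows from $N_{\rm RS}\ge T$. If $5z<1$, add a state whose Go action moves to $s$ and whose quit loss is $5z$. At this state
$$\vartheta_k\ge\alpha\big(\min\{k,T\}-5zk\big)\ge0\qquad\text{for }k\le T/(5z),$$
and then $f_k\ge5\gamma z/2>z$ by (9). In either case
$$N_{\rm RS}\ge\frac{\Gamma e^{-B-1}}{5\beta H\epsilon}\gtrsim\frac\Gamma\epsilon.\qquad∎$$

## E Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The upper bound is part of Theorem 1. For the lower bound, set
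$$T_0=\lceil2\beta H/\alpha\rceil+1,\qquad x=z/\gamma+3\min\{z,1\},\qquad\delta=\beta H-B(T_0)-x.$$
Then $x\le\min\{5z,\ z+3c\}$ and $B(T_0)=O(c\log L)$, so $e^\delta\gtrsim e^{\beta H-z}$. If $\delta<1$, Lemma 4 suffices.

Assume $\delta\ge1$. Take the seed state of Lemma 3 for $T_0$. Add a state with quit loss $x$ whose Go action moves to the seed. For $k<T_0$ we have $\delta_k\ge\delta$, so by (10) each increment of $\vartheta_k$ is at least $\alpha(1-e^{-\delta})\ge\alpha/2$. Hence $\vartheta_{T_0-1}\ge\beta H\ge\delta$.

At $k=T_0-1$ we thus have $(1-q_k)e^\delta\le1$, and the next increment is at least $\alpha(e^\delta-1)/2\ge\alpha e^\delta/4$. By (11), $\vartheta_k\ge0$ for all $k\le e^\delta/(4x)$. For these $k$, (6) and $g_k\ge0$ give
$$f_k\ge\gamma\log\frac{e^x+1}2\ge\gamma\max\{x-1,\ x/2\}>z.$$
The last inequality uses the first term when $z\ge1$ and the second when $z<1$. Therefore
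$$N_{\rm MRM}\ge\frac{e^\delta}{20z}\gtrsim\epsilon^{-1}e^{H\beta(1-\epsilon)}.\qquad∎$$

*Proof of Corollary 1.* Divide the estimates of Theorems 3 and 2, and use $\Lambda'=1/v$. By Lemma 9, on $(0,1]$ we have $1/4\le1/v(b)\le1$ and $1-1/v(b)=\Theta(\sqrt b)$. Fix $A,\eta,\epsilon$ and let $\beta\le1$. Up to additive errors $O(\log H)$, the logarithm of each complexity is then $\Theta(\beta H)$, and the logarithm of their ratio is $\Theta(\beta^{3/2}H)$. Both claims follow. ∎

## F Auxiliaries

**Lemma 8 (Summation by parts).** *If $w_0\ge\dots\ge w_{n-1}\ge0$ and $\sum_{k<j}a_k\le R$ for $1\le j\le n$, then $\sum_{k<n}w_ka_k\le Rw_0$.*

*Proof.* With $w_n=0$, the sum equals $\sum_{j=1}^n(w_{j-1}-w_j)\sum_{k<j}a_k$. ∎

**Lemma 9.** *We have $\Lambda(0)=0$ and $\Lambda'=1/v$, so $\Lambda$ is increasing and 1-Lipschitz. Also $1+\sqrt{2b}\le v(b)\le2+2b$, and $v(b)=1+\sqrt{2b}+O(b)$ as $b\to0$.*

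*Proof.* Divide $d\Lambda/dv=(v-1)/v^2$ by $db/dv=(v-1)/v$. The bounds follow from $v/2-1\le v-1-\log v\le(v-1)^2/2$ for $v\ge1$. The expansion follows from Taylor's formula at $v=1$. ∎
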